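# THE REPRESENTATION FORMULA FOR PERIODIC COST FUNCTIONS ON MULTIDIMENSIONAL LATTICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study continuous, translation invariant costs of finite range for configurations on $\mathbf Z^d$ with values in a torus or another compact metric space. We prove that such a cost is the sum of its minimal mean, a continuous nonnegative function and the divergence of a bounded flux. For every $d\ge2$ we construct a cost for which the flux cannot be continuous, so that the one-dimensional representation formula (the Mañé lemma) fails. The example is a pair interaction with finitely many states which satisfies the Peierls condition. A version of the cost is a trigonometric polynomial. If the nonnegative part is only required to have the correct means, its dependence on sites beyond distance $R$ can always be made $O(1/R)$. The example shows that this order is optimal, and that the known $O(1/R)$ error of the local linear programming bounds for the minimal mean cannot be improved.

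*Mathematics Subject Classification.* 49J99, 37A99, 82B20.

*Key words and phrases.* Periodic cost function, representation formula, sub-action, ground state, frustration.

## 1. Introduction

An optimization problem on an unbounded domain usually has infinite total cost, and its analysis begins by removing the divergent part. For infinite horizon control problems this was done by Leizarowitz [10], and for periodic costs by Leizarowitz and Zaslavski [11], who were motivated in part by discrete models of crystals. They show that the sums $\sum_i[v(x_i,x_{i+1})-\mu]$ are bounded from below, where $\mu$ is the minimal mean cost, and that a continuous cost has the representation
$$v(x,y)=\mu+\theta(x,y)+\pi(x)-\pi(y)\tag{1.1}$$
with continuous $\pi$ and $\theta\ge0$. Formula (1.1) turns the minimization of a divergent sum into the local problem of making $\theta$ vanish. The function $\pi$ is called an effective potential in solid state physics [3] and a sub-action in ergodic optimization, where its existence is the Mañé lemma [6].

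Crystals have more than one dimension, and we ask what becomes of (1.1) when the index $i$ runs over $\mathbf Z^d$. The cost is then a function $f$ of a configuration, and $\pi(y)-\pi(x)$ becomes the divergence of a flux. The question is whether
$$f=\mu+\theta-\operatorname{div}\pi,\qquad\theta\ge0,\tag{1.2}$$
and how regular $\theta$ and $\pi$ can be. Both may depend on the whole configuration.

The case of finite range $\theta$ and $\pi$ has been studied in statistical mechanics, where an interaction whose terms can be minimized simultaneously is called an m-potential, or frustration free. Holsztyński and Slawny [5] proved that a finite range m-potential with finitely many ground states satisfies the Peierls condition. Miękisz [12, 13] constructed models with nonperiodic ground states which have no equivalent m-potential of finite range. Ronceray and Le Floch [14] measure frustration by the gap between $\mu$ and the best lower bound $\mu_R$ certified by a flux of range $R$. The dual linear programs were studied in [4, 17], and Wang and Navascués [17] proved an error bound $O(1/R)$. These results do not say whether (1.2) holds with continuous functions of infinite range, or whether the order $1/R$ is attained.

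We answer both questions for continuous costs of finite range and a compact state space.

- Formula (1.2) always holds with a continuous $\theta$ and a bounded $\pi$. The influence on $\theta$ of the sites beyond distance $R$ is $O(\log R/R)$ (Theorem 3.1).
- There is always a continuous $\theta\ge0$ with the same means as $f-\mu$ for which this influence is $O(1/R)$. It vanishes along exactly the minimal configurations (Theorem 3.2).
- For every $d\ge2$ there is a pair interaction for which no flux in (1.2) is continuous. For this interaction, the influence above is at least $c/R$ for every nonnegative $\theta$ with the correct means, and $\mu-\mu_R\ge c/R$ (Theorem 4.1).

The last statement is the main result. The example has finitely many periodic ground states, all constant, and satisfies the Peierls condition. Thus the obstruction already occurs in the simplest kind of crystal.

Several ideas are taken from earlier work. Section 2 uses the classical cut and paste argument for ground states (see [16]). The passage from bounds by the perimeter to bounded flows is familiar from Laczkovich [8]. The function $\theta$ of Theorem 3.1 is the total variation regularization [15] of the cost density, whose continuum version was studied on the whole space in [2]. In the example, a continuous flux would give a paired calibration in the sense of Lawlor and Morgan [9]. The lower bound on the cost of the example rests on the decomposition of planar graphs due to Klein, Plotkin and Rao [7].

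Section 2 contains the notation and the reduction to finite cost. The two representations are established in Section 3, and the example in Section 4.

## 2. Reduction to finite cost

Let $e_1,\dots,e_d$ be the standard basis of $\mathbf Z^d$ and let $Q_R=\{-R,\dots,R\}^d$. We write $x\sim y$ if $|x-y|_1=1$. For a finite set $\Lambda\subset\mathbf Z^d$ put
$$\partial\Lambda=\{(x,y):x\in\Lambda,\ y\notin\Lambda,\ x\sim y\}.$$
Splitting a vector $y$ into unit steps shows that
$$\#\{x:\text{exactly one of }x,\ x+y\text{ lies in }\Lambda\}\le|y|_1\,|\partial\Lambda|.\tag{2.1}$$

Let $S$ be a compact metric space. Give $X=S^{\mathbf Z^d}$ the product topology and the shifts $(T_xz)_y=z_{x+y}$. Let $D\subset Q_r$ contain $0$ and at least one other point, and let $v:S^D\to\mathbf R$ be continuous and nonconstant. Set
$$f(z)=v(z|_D),\qquad a=\max v,\qquad b=\min v,\qquad M=(a-b)\sum_{y,y'\in D}|y-y'|_1.$$

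*Remark 2.1.* The choice $S=\mathbf R^n/\mathbf Z^n$ gives the costs which are periodic in each variable. In [11] only $v(x+m,y+m)=v(x,y)$ is assumed, but for $d=1$ one passes to the torus by replacing $v$ with $\min_{m\in\mathbf Z^n}v(x,y+m)$. This step is not available for $d\ge2$, and our positive results assume that $S$ is compact.

A configuration $z$ is *periodic* if it is fixed by the shifts in $N\mathbf Z^d$ for some $N\ge1$. We then write $\langle\varphi\rangle_z$ for the average of $\varphi(T_xz)$ over a period. Define
$$\mu=\inf\{\langle f\rangle_z:z\text{ periodic}\},\qquad H_\Lambda(z)=\sum_{x\in\Lambda}[f(T_xz)-\mu].$$
A configuration $z$ is *minimal* if $\sum_x[f(T_xz')-f(T_xz)]\ge0$ for every $z'$ which differs from $z$ at finitely many sites.

Put $\Lambda^\circ=\{y:y-D\subset\Lambda\}$. A change of $z$ on $\Lambda^\circ$ affects $f(T_xz)$ only for $x\in\Lambda$. The function
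$$\rho_\Lambda(z)=H_\Lambda(z)-\min\{H_\Lambda(z'):z'=z\text{ outside }\Lambda^\circ\}\tag{2.2}$$
is continuous and nonnegative, and depends only on the sites in $\Lambda+D$. A configuration $z$ is minimal if and only if $\rho_\Lambda(z)=0$ for all $\Lambda$.

A *flux* is a map $\pi:X\to\mathbf R^d$. For a flux $\pi$ and a bounded function $\varphi$ on $X$ set
$$\operatorname{div}\pi(z)=\sum_{i=1}^d[\pi_i(T_{e_i}z)-\pi_i(z)],$$
$$\omega_\varphi(R)=\sup\{|\varphi(z)-\varphi(z')|:z=z'\text{ on }Q_R\}.$$
A divergence has zero mean on every periodic configuration. Finally let
$$\mu_R=\sup_\pi\ \inf_{z\in X}\,[f(z)+\operatorname{div}\pi(z)],$$
where $\pi$ runs over the continuous fluxes which depend only on the sites in $Q_R$.

**Theorem 2.1.** *For every $z\in X$, every finite $\Lambda$ and every $R\ge r$:*

(1) $H_\Lambda(z)\ge-M|\partial\Lambda|$.

(2) $|H_\Lambda(z)-\rho_\Lambda(z)|\le M|\partial\Lambda|$. *In particular, $|H_\Lambda(z)|\le M|\partial\Lambda|$ if $z$ is minimal.*

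(3) $0\le\mu-\mu_R\le 2dM/(2R-2r+1)$.

*Proof.* Let $N$ be large compared with the diameters of $\Lambda$ and $D$. Let $w$ minimize $\langle f\rangle_w$ among configurations of period $N$. Replace $w$ by $z$ on $\Lambda$, and repeat the change periodically. The mean cost does not decrease. By (2.1), at most $\sum_{y\in D}|y|_1|\partial\Lambda|$ sets $x+D$ meet both $\Lambda$ and its complement. Hence
$$H_\Lambda(w)\le H_\Lambda(z)+M|\partial\Lambda|.$$
The same holds for every translate of $w$. The average of the left side over these translates is $|\Lambda|(\langle f\rangle_w-\mu)\ge0$. This proves Assertion 1.

Assertion 1 gives $\rho_\Lambda\le H_\Lambda+M|\partial\Lambda|$. Conversely, let $\epsilon>0$. Some translate $w$ of an almost optimal periodic configuration satisfies $H_\Lambda(w)\le\epsilon$. Let $z'=w$ on $\Lambda^\circ$ and $z'=z$ elsewhere. If $x\in\Lambda$ and $x+D\not\subset\Lambda^\circ$, then $x+y-y'\notin\Lambda$ for some $y,y'\in D$. By (2.1), $H_\Lambda(z')\le\epsilon+M|\partial\Lambda|$. Assertion 2 follows.

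Taking periodic means shows that $\mu_R\le\mu$. Let $L=R-r$. For $x\in Q_L$, telescoping along a lattice path in $Q_L$ writes $f\circ T_x-f$ as the divergence of a continuous flux which depends only on $Q_R$. So $\mu+|Q_L|^{-1}H_{Q_L}=f+\operatorname{div}\pi$ for such a flux. Assertion 3 now follows from Assertion 1. □

## 3. The representation formula

We keep the assumptions of Section 2. The first result extends Theorem 2.2 of [11] to every dimension, with a bounded flux in place of a continuous one.

**Theorem 3.1.** *There exist a continuous function $\theta:X\to[0,\infty)$ and a flux $\pi:X\to[-M,M]^d$ such that:*

(1) *$f(z)=\mu+\theta(z)-\operatorname{div}\pi(z)$ for every $z\in X$. Consequently, for every finite $\Lambda$,*
$$\Big|H_\Lambda(z)-\sum_{x\in\Lambda}\theta(T_xz)\Big|\le M|\partial\Lambda|.$$

(2) *$\theta$ vanishes at every minimal configuration.*

(3) *$\omega_\theta(R+r)\le C_dM\log R/R$ for $R\ge2$, where $C_d$ depends only on $d$.*

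No measurability of $\pi$ is asserted. The proof uses an auxiliary equation and three lemmas.

Let $g:\mathbf Z^d\to\mathbf R$ be bounded. Consider a function $u$ on $\mathbf Z^d$ and a function $F(x,y)=-F(y,x)$ defined for $x\sim y$. We call $(u,F)$ a *solution for $g$* if
$$u(x)=g(x)+\sum_{y\sim x}F(x,y),\qquad |F|\le M,\qquad F(x,y)=M\ \text{ whenever }u(y)>u(x).\tag{3.1}$$
Put
$$\gamma_R=2M\big[(2R+3)^{d/(R+1)}-1\big].$$
Then $\gamma_R\le C_dM\log R/R$ for $R\ge2$.

**Lemma 3.1.** *Let $0\in A\subset\mathbf Z^d$ and $A_k=A\cap Q_k$. Let $n_k$ be the number of pairs $(x,y)\in\partial A_k$ with $y\in A$. If $t>0$ and $t|A_k|\le2Mn_k$ for $k=0,\dots,R$, then $t\le\gamma_R$.*

*Proof.* A point outside $Q_k$ has at most one neighbor in $Q_k$, so $n_k\le|A_{k+1}|-|A_k|$. Therefore $(1+t/2M)^{R+1}\le|A_{R+1}|\le(2R+3)^d$. □

**Lemma 3.2.** *Every bounded $g$ has a solution. If $(u,F)$ and $(u',F')$ are solutions for $g$ and $g'$, and $g\le g'+\eta$ on $Q_R$, then*
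$$u(0)\le u'(0)+\eta+\gamma_R.\tag{3.2}$$
*In particular, $u$ is uniquely determined by $g$.*

*Proof.* Consider the antisymmetric $F$ with $|F|\le M$ which are supported on the edges inside $Q_N$. Define $u$ by the first equation in (3.1), and choose $F$ to minimize $\sum_{Q_N}u^2$. If $u(y)>u(x)$ and $F(x,y)<M$ on such an edge, a small increase of $F(x,y)$ lowers the sum. So (3.1) holds on the edges inside $Q_N$. A pointwise limit along a subsequence of $N$ is a solution.

To prove (3.2), suppose that $t=u(0)-u'(0)-\eta>0$, and let $A=\{u-u'\ge t+\eta\}$. If $x\in A$, $y\notin A$ and $x\sim y$, then $u(y)-u(x)<u'(y)-u'(x)$. Thus $u(y)<u(x)$ or $u'(y)>u'(x)$. In either case $F(x,y)\le F'(x,y)$. Summing the difference of the two equations over $A_k$, for $k\le R$, gives
$$t|A_k|\le\sum_{(x,y)\in\partial A_k}[F(x,y)-F'(x,y)]\le2Mn_k.$$
Lemma 3.1 yields (3.2). Uniqueness follows by translating and letting $R\to\infty$. □

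**Lemma 3.3.** *Let $(u,F)$ be a solution for $g$. If $\sum_\Lambda g\ge-M|\partial\Lambda|$ for all finite $\Lambda$, then $u\ge0$. If $\sum_\Lambda g\le M|\partial\Lambda|$ for all finite $\Lambda$, then $u\le0$.*

*Proof.* For the first statement, suppose after a translation that $u(0)=-t<0$. Let $A=\{u\le-t\}$. Then $F=M$ on every edge leaving $A$, and hence
$$-t|A_k|\ge\sum_{A_k}g+\sum_{\partial A_k}F\ge-M|\partial A_k|+M|\partial A_k|-2Mn_k.$$
By Lemma 3.1, $t\le\gamma_R$ for every $R$, a contradiction. The second statement follows by changing the signs of $g$, $u$ and $F$. □

*Proof of Theorem 3.1.* For each $z$ choose a solution $(u^z,F^z)$ for $g^z(x)=f(T_xz)-\mu$, and set $\theta(z)=u^z(0)$. By uniqueness, $u^z(x)=\theta(T_xz)$. Theorem 2.1 and Lemma 3.3 show that $\theta\ge0$ and give Assertion 2. By (3.2),
$$|\theta(z)-\theta(z')|\le\max_{x\in Q_R}|f(T_xz)-f(T_xz')|+\gamma_R$$
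for every $R$. This proves the continuity of $\theta$ and Assertion 3.

It remains to make the flux independent of the choice of origin. Define
$$\pi_i^N(z)=|Q_N|^{-1}\sum_{x\in Q_N}F^{T_{-x}z}(x-e_i,x).$$
Equation (3.1) for the configuration $T_{-x}z$ at the site $x$ reads
$$\theta(z)-f(z)+\mu=\sum_i\big[F^{T_{-x}z}(x,x+e_i)-F^{T_{-x}z}(x-e_i,x)\big].$$
Average this over $x\in Q_N$. The average of $F^{T_{-x}z}(x,x+e_i)$ over $x\in Q_N-e_i$ equals $\pi_i^N(T_{e_i}z)$. Therefore
$$|\theta-f+\mu-\operatorname{div}\pi^N|\le2dM/(2N+1).$$
Any cluster point $\pi$ of the sequence $\pi^N$ in the compact space $([-M,M]^d)^X$ satisfies Assertion 1. □

The logarithm disappears if we ask only for equality of the means.

**Theorem 3.2.** *There exist continuous functions $\theta_k$, $k\ge1$, such that $\theta_k$ depends only on the sites in $Q_{2^k+r}$ and $0\le\theta_k\le6dM2^{-k}$. Their sum $\hat\theta$ has the following properties.*

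(1) *$\int\hat\theta\,d\nu=\int f\,d\nu-\mu$ for every shift invariant Borel probability measure $\nu$ on $X$.*

(2) *A configuration $z$ is minimal if and only if $\hat\theta(T_xz)=0$ for all $x$.*

(3) *$\omega_{\hat\theta}(R)\le12dM/(R-r)$ for $R>r$.*

*Proof.* Let $\Lambda$ be the disjoint union of sets $\Lambda_i$. A change on $\Lambda_i^\circ$ does not affect $H_{\Lambda_j}$ for $j\ne i$. So the optimal changes in (2.2) can be made simultaneously, and $\rho_\Lambda\ge\sum_i\rho_{\Lambda_i}$.

The cube $I_k=\{0,\dots,2^k-1\}^d$ is the disjoint union of $2^d$ translates $J$ of $I_{k-1}$. Set
$$\theta_k=2^{-kd}\Big(\rho_{I_k}-\sum_J\rho_J\Big)\ge0.$$
Since $H_{I_k}=\sum_JH_J$, Assertion 2 of Theorem 2.1 gives
$$\theta_k\le2^{-kd}M\Big(|\partial I_k|+\sum_J|\partial J|\Big)=6dM2^{-k}.$$
Summing over the $k$ with $2^k>R-r$ proves Assertion 3.

We have $\rho_{I_0}=0$, because $I_0^\circ$ is empty. For an invariant $\nu$ the integrals telescope:
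$$\sum_{j=1}^k\int\theta_j\,d\nu=2^{-kd}\int\rho_{I_k}\,d\nu.$$
By Theorem 2.1 the right side differs from $\int f\,d\nu-\mu$ by at most $2dM2^{-k}$. This proves Assertion 1.

Finally, by induction on $k$, all $\theta_k(T_xz)$ vanish if and only if all $\rho_{I_k+x}(z)$ vanish. This happens exactly when $z$ is minimal. □

We do not know whether one function can have both the bounded flux of Theorem 3.1 and the decay of Theorem 3.2.

## 4. A cost function with no continuous flux

In this section $D=\{0,e_1,\dots,e_d\}$. We write $\bar s$ for the constant configuration with value $s$.

**Theorem 4.1.** *Let $d\ge2$. There exist a finite set $S$ and a cost $v$, which is a sum of functions of two variables, with $\mu=0$ and the following properties.*

(1) *(Peierls condition.) $f(\bar s)=0$ for all $s\in S$. If $z$ is constant outside a finite set, then*
$$\sum_xf(T_xz)\ge\#\{x:z\text{ is not constant on }x+D\}.$$

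(2) *No flux $\pi$ which is continuous at the constant configurations satisfies $f+\operatorname{div}\pi\ge0$ on $X$.*

(3) *If $\theta\ge0$ is bounded and $\langle\theta\rangle_z=\langle f\rangle_z$ for all periodic $z$, then $\omega_\theta(R)\ge1/(211R)$ for all $R\ge1$.*

(4) *$\mu-\mu_R\ge1/(211(R+1))$ for all $R\ge1$.*

*There is also a trigonometric polynomial $v$ on $(\mathbf R/\mathbf Z)^D$ with $\mu=0$ for which Assertions 2, 3 and 4 hold.*

The states will be the vertices of a cubic graph with no short cycles. Each edge of the graph allows one straight interface of negative cost, in one of three directions. A continuous flux would see these interfaces only one at a time, and we show that they cannot all be balanced. An actual configuration cannot exploit them, because the plane can be cut cheaply into pieces on which the graph looks like a tree.

We use one external result.

**Proposition 4.1** ([7]; see also [1, Theorem 3]). *There is an integer $\Delta\ge1$ with the following property. The vertices of any finite planar graph with nonnegative edge weights can be partitioned so that:*

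- *any two vertices of the same part are joined by a path of at most $\Delta$ edges, which may leave the part;*
- *the edges between different parts carry at most $1/14$ of the total weight.*

The cited theorem gives a random partition with the first property which cuts each edge with probability $O(1/\Delta)$. The weighted statement follows by taking expectations.

Until the last part of the proof of Theorem 4.1 we take $d=2$.

**The states.** Let $\Gamma$ be a finite bipartite graph, with vertex classes $U$ and $W$, which has no cycle of length at most $2\Delta+1$. We require its edges to be colored $0,1,2$ so that every vertex has exactly one edge of each color.

To obtain such a graph, use the residual finiteness of the free product of three groups of order two. It gives a finite group $\mathcal K$ with involutions $c_0,c_1,c_2$ such that no nonempty reduced word of length at most $2\Delta+1$ in them is trivial. Let $U$ and $W$ be copies of $\mathcal K$, and join $h\in U$ to $hc_j\in W$ by an edge of color $j$. Put $S=U\cup W$.

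**The cost.** Let $q_0=0$, $q_1=e_1$, $q_2=e_2$. The *triangle at $x$* has the corners $x+q_j$, numbered by $j$. The sides of these triangles form the planar triangular lattice. Given $z$, the cost of a side is:

- $0$, if its ends carry the same state;
- $-1/2$, if its ends carry adjacent states $u\in U$ and $w\in W$, and $u$ sits at the corner whose number is the color of $uw$;
- $26$, otherwise.

Let $f(z)$ be the total cost of the three sides of the triangle at $0$.

Call a triangle *plain* if its three states are equal. Call it *good, of color $j$*, if corner $j$ carries $u\in U$, the other two corners carry $w\in W$, and $uw$ is an edge of color $j$. Call all other triangles *bad*. Plain triangles cost $0$ and good triangles cost $-1$.

A bad triangle costs at least $25$. Indeed, suppose that a triangle is not plain and has no side of cost $26$. Its states are pairwise equal or adjacent, so they are the two ends $u,w$ of an edge. Every corner carrying $u$ shares a side with a corner carrying $w$, so its number is the color of $uw$. Hence the triangle is good.

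**Lemma 4.1.** *Let $z$ be constant outside a finite set, with $G$ good and $B$ bad triangles. Then $G\le12B$.*

*Proof.* A *cluster* is a connected component, in the triangular lattice, of a set on which $z$ takes a given value. There are finitely many clusters. One has finite complement and the others are finite.

Each good triangle meets exactly two clusters. Join two clusters by an edge if some good triangle meets both, and let the weight of the edge be the number of such triangles. This graph is a minor of a finite piece of the triangular lattice, so it is planar. Its total weight is $G$, and adjacent clusters carry adjacent states of $\Gamma$.

Apply Proposition 4.1. Call a good triangle *cut* if its two clusters lie in different parts. The number $C$ of cut triangles satisfies $C\le G/14$.

Fix a part $P$. Its states lie in a ball of radius $\Delta$ in $\Gamma$. This ball induces a tree $Y$, since $\Gamma$ has no cycle of length at most $2\Delta+1$. For a vertex $s$ of $Y$ introduce the following notation:

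- $A=A(P,s)$ is the union of the clusters of $P$ with state $s$;
- $n_j(s)$ is the number of uncut good triangles of color $j$ which meet $A$;
- $\beta(P,s)$ is the number of bad or cut triangles which meet $A$.

We claim that
$$|n_j(s)-n_k(s)|\le\beta(P,s)\qquad(j,k\in\{0,1,2\}).\tag{4.1}$$

Let $m_j$ be the number of nonplain triangles whose corner $j$ lies in $A$. Every site is corner $j$ of exactly one triangle. A plain triangle is either contained in $A$ or disjoint from $A$. So if $A$ is finite, $m_j$ equals $|A|$ minus the number of plain triangles in $A$, and does not depend on $j$. If $A$ is infinite, the same argument applied to its finite complement gives the same conclusion.

An uncut good triangle which meets $A$ has both its clusters in $P$. Its corners in $A$ are therefore exactly those with state $s$. It follows that
$$m_j=n_j(s)+\beta_j\quad\text{if }s\in U,\qquad m_j=\sum_{k\ne j}n_k(s)+\beta_j\quad\text{if }s\in W,$$
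where $0\le\beta_j\le\beta(P,s)$. This proves (4.1).

For an edge $e$ of $Y$, let $n(e)$ count the uncut good triangles in $P$ whose states are the ends of $e$. If $e$ has color $j$ and $s$ is one of its ends, then $n(e)=n_j(s)$. Also $n_j(s)=0$ if the edge of color $j$ at $s$ is not in $Y$. By (4.1),
$$3n(e)\le\sum_{e'\ni s}n(e')+2\beta(P,s)\qquad(s\in e),$$
where the sum runs over edges of $Y$.

Choose a root of $Y$, and for each $e$ use the end $s$ farther from the root. Different edges use different vertices. Summing over $e$ gives
$$3\sum_en(e)\le2\sum_en(e)+2\sum_s\beta(P,s).$$
Now sum over $P$. The sets $A(P,s)$ are disjoint, so a triangle meets at most three of them. Thus $G-C\le6(B+C)$, and $G\le6B+7C\le6B+G/2$. □

We next introduce the straight interfaces. Put
$$\lambda_0(x)=-x_1-x_2,\qquad\lambda_1(x)=x_1,\qquad\lambda_2(x)=x_2.$$
Then
$$\lambda_0+\lambda_1+\lambda_2=0,\qquad\lambda_j(q_j)-\lambda_j(q_k)=1\quad(k\ne j).\tag{4.2}$$
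For $s,s'\in S$ and $t\in\mathbf Z$, let $h_t=h_t^{j,s,s'}$ equal $s$ where $\lambda_j(x)+t\ge0$, and $s'$ elsewhere. Then $T_yh_t=h_{t+\lambda_j(y)}$.

Let $uw$ be an edge of color $j$, with $u\in U$. By (4.2), the triangle at $0$ in $h_t^{j,u,w}$ is good for one value of $t$ and plain for all others. Hence
$$\sum_{t\in\mathbf Z}f(h_t^{j,u,w})=-1.\tag{4.3}$$

**Lemma 4.2.** *No flux $\pi$ which is continuous at the constant configurations satisfies $f+\operatorname{div}\pi\ge0$.*

*Proof.* Suppose that $\pi$ is such a flux. Let $uw$ be an edge of color $j$ with $u\in U$, and let $h_t=h_t^{j,u,w}$. Then $h_t\to\bar u$ as $t\to\infty$ and $h_t\to\bar w$ as $t\to-\infty$. Telescoping gives
$$\lim_{L\to\infty}\sum_{t=-L}^L\operatorname{div}\pi(h_t)=\sum_{i=1}^2\lambda_j(e_i)\,[\pi_i(\bar u)-\pi_i(\bar w)].$$
By (4.3),
$$\lambda_j(\pi(\bar u))-\lambda_j(\pi(\bar w))\ge1.$$
Sum this over all edges of $\Gamma$. Each vertex has one edge of each color, so the left sides add up to zero by (4.2). This is a contradiction. □

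The next lemma is a quantitative form of this argument which does not refer to a flux.

**Lemma 4.3.** *Let $R\ge1$, and let $\varphi\ge0$ depend only on the sites in $Q_R$. If $|\langle\varphi-f\rangle_z|\le\epsilon$ for all periodic $z$, then $\epsilon\ge1/(211R)$.*

*Proof.* Put $g=\max(\varphi-\epsilon,0)-f$. This function depends only on $Q_R$. It vanishes at the constant configurations, since $\varphi(\bar s)\le\epsilon$. It satisfies $|\langle g\rangle_z|\le2\epsilon$ for all periodic $z$.

Let $K=2R$, so that $|\lambda_j|\le K$ on $Q_R$. Define
$$\tau_j(s,s')=\sum_{t\in\mathbf Z}g(h_t^{j,s,s'}).$$
Only the terms with $-K\le t<K$ can be nonzero, and $\tau_j(s,s)=0$. Since $g\ge-f$, relation (4.3) gives
$$\tau_j(u,w)\ge1\quad\text{for every edge }uw\text{ of color }j,\ u\in U.\tag{4.4}$$
We test $g$ on two kinds of periodic configurations. Fix a state $o$.

*Stripes.* Let $z_x=\sigma(\lambda_j(x))$, where $\sigma$ has period $6K$ and takes the values $s_3,s_2,s_1$ on consecutive blocks of length $2K$. A translate of $Q_R$ sees at most one interface. Hence
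$$6K\langle g\rangle_z=\tau_j(s_1,s_2)+\tau_j(s_2,s_3)+\tau_j(s_3,s_1),$$
and this sum has absolute value at most $12K\epsilon$. Applying this to the triples $(u,w,o)$ and $(u,o,o)$ and subtracting, we obtain
$$\tau_j(u,w)\le\tau_j(u,o)-\tau_j(w,o)+24K\epsilon.\tag{4.5}$$

*Triangular islands.* Fix $s\in S$. For $t=(t_0,t_1,t_2)\in\mathbf Z^3$, let $z^t$ equal $s$ where $\lambda_j(x)+t_j\ge0$ for all $j$, and $o$ elsewhere. For $k\ge3K$ put
$$E(k)=\sum_{t_0+t_1+t_2=k}g(z^t).$$
The configurations in this sum are exactly the translates of the island $\{x_1\ge0,\ x_2\ge0,\ x_1+x_2\le k\}$. Repeat this island with period $k+K+1$. No translate of $Q_R$ meets two copies, so
$$|E(k)|\le2\epsilon(k+K+1)^2.\tag{4.6}$$

The term $g(z^t)$ vanishes if some $t_j<-K$. Among the remaining terms, call the index $j$ *active* if $t_j<K$. An inactive index imposes no condition on $Q_R$. Since $k\ge3K$, at most two indices are active. There are three cases.

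- If no index is active, the term is zero.
- If two indices are active, their values determine the third coordinate, which is automatically at least $K$. These terms contribute an amount independent of $k$.
- If only $j$ is active and $t_j=p$, there are $k-p-2K+1$ choices of the other coordinates. Each contributes $g(h_p^{j,s,o})$.

Thus $E(k)-k\sum_j\tau_j(s,o)$ does not depend on $k\ge3K$. Taking $k=3K$ and $k=4K$ in (4.6), we get
$$\Big|\sum_{j=0}^2\tau_j(s,o)\Big|\le\frac{2\epsilon}{K}\big[(4K+1)^2+(5K+1)^2\big]\le122K\epsilon.\tag{4.7}$$

Let $m=|U|=|W|$. Sum (4.5) over the $3m$ edges of $\Gamma$, and use (4.4) and (4.7):
$$3m\le\sum_{u\in U}\sum_j\tau_j(u,o)-\sum_{w\in W}\sum_j\tau_j(w,o)+72mK\epsilon\le316mK\epsilon.$$
Therefore $\epsilon\ge3/(632R)\ge1/(211R)$. □

*Proof of Theorem 4.1.* First let $d=2$. If $z$ is constant outside a finite set, Lemma 4.1 gives
$$\sum_xf(T_xz)\ge25B-G\ge B+G.$$
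This is Assertion 1. If $z$ is periodic, replace it by a constant outside $Q_L$, apply Assertion 1, divide by $|Q_L|$ and let $L\to\infty$. We find that $\langle f\rangle_z\ge0$, with equality only for constant $z$. Hence $\mu=0$. Assertion 2 is Lemma 4.2.

For Assertion 3, apply Lemma 4.3 with
$$\varphi(z)=\inf\{\theta(z'):z'=z\text{ on }Q_R\},\qquad\epsilon=\omega_\theta(R).$$

For Assertion 4, suppose that $\pi$ depends only on $Q_R$ and $f+\operatorname{div}\pi\ge-\epsilon$. Evaluation at a constant configuration gives $\epsilon\ge0$. Apply Lemma 4.3 to $\varphi=f+\operatorname{div}\pi+\epsilon$, which depends only on $Q_{R+1}$.

Now let $d>2$. Use the above cost in the first two directions, and add $1$ for each $i\ge3$ with $z_{e_i}\ne z_0$. Assertion 1 follows by summing over the planes, and it gives $\mu=0$ as before. On the configurations which do not depend on $x_3,\dots,x_d$, the added terms vanish and the shifts $T_{e_i}$ with $i\ge3$ act trivially. Restricting $\pi$ and $\theta$ to these configurations reduces Assertions 2, 3 and 4 to the case $d=2$.

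Finally, let $q=|S|$ and identify $S$ with the points $i/q$ of $\mathbf R/\mathbf Z$. The Fejér polynomials
$$p_s(t)=q^{-2}\Big|\sum_{l=0}^{q-1}\exp\big(2\pi\mathrm i\,l(t-s)\big)\Big|^2,\qquad s\in S,$$
are nonnegative and have sum $1$. They satisfy $p_s(s')=\delta_{ss'}$ for $s'\in S$. Define
$$\tilde v(t_0,\dots,t_d)=\sum_{s_0,\dots,s_d\in S}v(s_0,\dots,s_d)\,p_{s_0}(t_0)\cdots p_{s_d}(t_d).$$
This trigonometric polynomial agrees with $v$ on $S^D$.

Take a configuration $z$ with values in $\mathbf R/\mathbf Z$ and a period $N\ge2$. At each site $x$ of a period cell, independently, replace $z_x$ by $s\in S$ with probability $p_s(z_x)$, and extend periodically. The mean $\tilde v$-cost of $z$ is the expectation of the mean $v$-cost of the result, so it is nonnegative. Thus $\mu=0$ for $\tilde v$. Assertions 2, 3 and 4 follow by restriction to the configurations with values in $S$. □

*Remark 4.1.* The finite model has no equivalent nonnegative interaction of finite range, where equivalence means equality of all periodic means. Nor has it an equivalent nonnegative, absolutely summable interaction on connected sets. Indeed, let $\Phi_A\ge0$ be translation invariant and indexed by finite connected sets, with $\sum_{A\ni0}\sup\Phi_A<\infty$. A connected set which contains $0$ and leaves $Q_R$ has more than $R$ points. So $\theta=\sum_{A\ni0}\Phi_A/|A|$ satisfies $\omega_\theta(R)=o(1/R)$, and Assertion 3 applies. In particular, the Peierls condition does not imply the existence of a finite range m-potential, so the converse of the theorem of [5] is false.

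*Remark 4.2.* For finite $S$, linear programming duality shows that the lower bounds of [17, Section 3], computed on a rectangle inside $Q_R$, do not exceed $\mu_R$. By Assertion 4, their error estimate $O(1/R)$ is of the optimal order.
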